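# Making functional principal component regression Gaussian: total variation approximation at all truncation levels under an unknown error law

Claude

*Autonomous unpublished manuscript*

## Abstract

Yeon (2026) showed that the functional principal component regression (FPCR) estimator is approximately Gaussian after operator scaling, at one deterministic and slowly growing truncation level. Inference with a data-driven level was left open. We show that the whole regression problem can be made Gaussian. We construct one randomized transformation of the responses that uses no knowledge of the error law, the covariance operator or the slope. Its output is within $o(1)$, in total variation, of a functional linear model with the same slope, $(1-o(1))n$ of the same regressors, and independent normal errors of known variance.

The error law is arbitrary: it need not have moments or a density. The regressor satisfies a kurtosis bound, but no smoothness of the slope, eigenvalue decay rate or eigengap is assumed. The new error variance converges to the inverse Fisher information of the unknown error law, and no transformation can do better. Consequently, operator-scaled FPCR computed from the transformed responses is Gaussian in total variation, jointly over all truncation levels. We deduce tests and confidence regions that are valid after any choice of the level, and projection intervals of optimal order in every direction.

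## 1 Introduction

### 1.1 Background

In scalar-on-function regression (SoFR), a real response depends linearly on a random element $X$ of a Hilbert space through a slope $\beta$. The FPCR estimator $\hat\beta_J$ fits the responses by least squares on the first $J$ sample principal component scores.

Cardot, Mas and Sarda (2007) proved that no scalar normalization of $\hat\beta_J-\beta$ has a nondegenerate limit. Yeon (2026) observed that multiplication by $\widehat\Gamma_J^{1/2}$, the truncated square root of the sample covariance operator, removes the truncation bias exactly. That paper gives Gaussian and bootstrap approximations of $\sqrt{n/J}\,\widehat\Gamma_J^{1/2}(\hat\beta_J-\beta)$ in Wasserstein distance and applies them to tests and projection intervals.

### 1.2 Challenges

Those approximations concern one deterministic $J$ and require eigengap conditions. The Gaussian approximation also needs four error moments and $J=o(n^{1/w})$ for some $w>6$. In practice $J$ is chosen from the data. Yeon (2026, Section 4) reports that cross-validation gave unreliable inference and lists the choice of $J$ as an open problem.

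With normal errors of known variance, the operator-scaled estimators are exactly Gaussian, jointly in $J$, so any selection rule can be accounted for. This fails for every other error law. When the sample covariance has rank $n-1$, the statistic with $J=n-1$ determines all the centered errors, and its total variation distance from the Gaussian approximation tends to one. We therefore ask whether the *responses* can be transformed so that the errors become normal, without knowing their law and without losing efficiency.

The closest earlier results belong to the comparison of statistical experiments.

- Grama and Nussbaum (2002) treat smooth regression functions on a one-dimensional grid. For a *known*, smooth error density with Fisher information $I$, they prove asymptotic equivalence to normal errors of variance $1/I$.
- Meister (2011) proves that SoFR with *normal* errors is asymptotically equivalent to white noise, under decay and smoothness conditions. Reiß (2008) and Jirak, Meister and Rohde (2026) likewise address the design rather than the error law.
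- Brown, Cai and Zhou (2008) and Cai and Zhou (2009) allow an unknown error density $f$ by taking medians over bins of nearby design points. This gives the generally inefficient variance $1/(4f(0)^2)$, and functional regressors do not provide such bins.
- Lou, Bresler and Pananjady (2024) transform single observations from specified location families. The variance is inflated more as the required accuracy increases.

Attaining the variance $1/I$ without knowing the density is classical for estimators of finitely many parameters (Stone, 1975; Bickel, 1982). We seek the same property for an entire infinite-dimensional experiment.

### 1.3 Contributions

Our main result, Theorem 2.1, gives an explicit transformation $\tilde Y$ of the responses such that

$$\tilde Y_i=\langle\beta,X_i-\bar X\rangle+\hat\sigma\xi_i,\qquad \xi_i\overset{\text{iid}}{\sim}\mathsf N(0,1),\qquad i\le N=(1-o(1))n,$$

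up to a vanishing error in total variation. One transformation serves every error law $Q$, every slope, and every regressor with bounded kurtosis. The observed variance $\hat\sigma^2$ converges to $1/I(Q)$, and Theorem 2.2 shows that this limit is optimal.

Thus any guarantee on size, power, coverage or bounded risk that holds for normal errors carries over to arbitrary unknown errors. Section 3 applies this to the truncation problem.

The proof builds on several existing ideas. Localization by a pilot estimate follows Nussbaum (1996). We reveal each residual gradually through Brownian noise, as in stochastic localization and the martingale embeddings of Eldan, Mikulincer and Zhai (2020). Grama and Neumann (2006) used Skorokhod embeddings to compare experiments, and Reiß (2008) used triangular whitening for random designs.

Three further ingredients make the construction free of assumptions on $Q$ and on the spectrum. First, a Gauss–Seidel-type splitting yields a contraction that equalizes random weights without any eigenvalue bound (Lemma A.1). Second, estimating $Q$ causes a drift error whose norm does not vanish, but this contraction almost annihilates it. Third, a telescoping bound for spans of sample curves replaces perturbation theory (Lemma C.3).

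### 1.4 Organization of the paper

Section 2 defines the transformation and states the main results. Section 3 treats testing and projection inference, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Main results

### 2.1 SoFR models

Let $\mathbb H$ be an infinite-dimensional separable Hilbert space. We observe $n$ independent copies $(Y_i,X_i)$ of

$$Y=\alpha+\langle\beta,X\rangle+\varepsilon .$$

Let $\Gamma$ be the covariance operator of $X$. We assume the following.

- **(A1)** The error $\varepsilon$ is independent of $X$. Its law $Q$ is any probability measure on $\mathbb R$.
- **(A2)** $\mathsf E\|X\|^2<\infty$, and for some $\kappa\ge1$ we have $\mathsf E\langle X-\mathsf EX,v\rangle^4\le\kappa\langle\Gamma v,v\rangle^2$ for all $v\in\mathbb H$.

Condition (A2) is common in functional regression (e.g., Yuan and Cai, 2010). It holds for every Gaussian regressor. It is stronger than the coordinatewise Condition (C1) of Yeon (2026), and equivalent to it when the principal component scores are independent.

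For $A\ge1$, let $\mathcal M_A$ be the class of models satisfying (A1)–(A2) with

$$\kappa\le A,\qquad \mathsf E\|X\|^2\le A,\qquad|\alpha|+\|\beta\|\le A,\qquad Q([-A,A])\ge3/4.$$

Every model satisfying (A1)–(A2) lies in some $\mathcal M_A$. The transformation does not depend on $A$.

The Fisher information of $Q$ is

$$I(Q)=\sup\left\{\frac{(\int\varphi'\,dQ)^2}{\int\varphi^2\,dQ}:\ \varphi\in C_c^1(\mathbb R),\ \int\varphi^2dQ>0\right\}\in(0,\infty].\tag{2.1}$$

It is finite exactly when $Q$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, and it then equals this integral (Huber, 1981, Chapter 4).

Fix an orthonormal basis $\{e_j\}$ of $\mathbb H$, and put

$$F=\operatorname{span}\{e_j:j\le n^{1/4}\},\qquad\rho_n=\mathsf E\operatorname{dist}(X,F)^2 .$$

Since $\mathsf E\|X\|^2<\infty$, we always have $\rho_n\to0$. We write $Z=(1,X)\in\mathbb R\times\mathbb H$.

### 2.2 Transformed responses and the FPCR estimator

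The following steps are well defined for all $n\ge n_0$, where $n_0$ is an absolute constant.

**Step 1: splitting.** Let $\mathcal I_0$ consist of the last $\lfloor\sqrt n\rfloor$ observations. Set

$$\delta=\min\Big\{1,\ n^{-1/4}+\frac2{|\mathcal I_0|}\sum_{i\in\mathcal I_0}\operatorname{dist}(X_i,F)^2\Big\},\qquad L=8+\{\log(1/\delta)\}^{1/5},\qquad m=\lfloor n/L\rfloor .$$

Set aside three further blocks $\mathcal I_1,\mathcal I_2,\mathcal I_3$ of size $m$. The retained observations are $i=1,\dots,N$, where $N=n-3m-\lfloor\sqrt n\rfloor\ge n/2$. Let $\bar X$ be the mean of their regressors.

**Step 2: residuals.** With $\ell(y)=\sqrt{1+y^2}$, let $\check\theta=(\check\alpha,\check\beta)$ be the minimum-norm minimizer of $\sum_{i\in\mathcal I_1}\ell(Y_i-\langle\theta,Z_i\rangle)$ over $\|\theta\|\le L$. Put $\hat\varepsilon_i=Y_i-\langle\check\theta,Z_i\rangle$. Let $\widehat Q$ be the empirical law of $\{\hat\varepsilon_i:i\in\mathcal I_2\}$.

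**Step 3: drift functions.** Let $g(y)=L^2\tanh(y/L)$. For a probability measure $\nu$ on $\mathbb R$, $t\in[0,1]$ and $w,u\in\mathbb R$, define

$$\Lambda_\nu(t,w,u)=\int e^{wg(y+u)-tg(y+u)^2/2}\,\nu(dy),\qquad b_\nu=\partial_w\log\Lambda_\nu,$$

$$s_\nu(t,w)=\partial_ub_\nu(t,w,0),\qquad\iota_\nu(t)=\int s_\nu(t,w)^2\Lambda_\nu(t,w,0)\,\mathsf N(0,t)(dw).$$

Write $\widehat\Lambda,\hat b,\hat s,\hat\iota$ when $\nu=\widehat Q$, and set

$$c_t=\hat\iota(t)^{1/2}\,\mathbb I\{\hat\iota(t)\ge1/L\},\qquad\widehat I=\int_0^1c_t^2\,dt .$$

**Step 4: nested regressions.** Let $X_1',\dots,X_m'$ be the regressors in $\mathcal I_3$, and let

$$V_d=\mathbb R\times(F+\operatorname{span}\{X_1',\dots,X_d'\}).$$

Put $d_k=2^k\lceil\sqrt n\rceil$, and let $q$ be the largest integer with $d_q\le\sqrt\delta\,m$. For $0\le k\le q$, let $H_k$ be the orthogonal projection of $\mathbb R^N$ onto $\{(\langle\theta,Z_i\rangle)_{i\le N}:\theta\in V_{d_k}\}$. Let $H_{-1}$ be the projection onto the constants. Set $P_k=H_k-H_{k-1}$ and $P=\sum_{k=0}^qP_k$.

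**Step 5: transformation.** Draw independent standard Brownian motions $B$ and $B'$ in $\mathbb R^N$. Define

$$W_i(t)=t\,g(\hat\varepsilon_i)+B_i(t),\qquad d\widetilde W_i(t)=dW_i(t)-\hat b(t,W_i(t),0)\,dt,$$

and let $S_t$ be the diagonal matrix with entries $\hat s(t,W_i(t))$. If $c_t=0$, put $O_t=0$. Otherwise put

$$D_t=c_t^{-2}S_t^2-\mathrm{Id},\qquad M_t=\sum_{k=0}^qP_kD_t\Big(\tfrac12P_k+\sum_{l>k}P_l\Big),\qquad O_t=c_t^{-1}(\mathrm{Id}+M_t^\top)^{-1}PS_t .$$

By Lemma A.1, $O_t$ exists and is a contraction. Finally, set

$$dU(t)=O_t\,d\widetilde W(t)+(\mathrm{Id}-O_tO_t^\top)^{1/2}dB'(t),$$

$$\hat\sigma^2=1/\widehat I,\qquad\tilde Y_i=\langle\check\beta,X_i-\bar X\rangle+\hat\sigma^2\int_0^1c_t\,dU_i(t).\tag{2.2}$$

If $\widehat I=0$, set $\hat\sigma=1$ and $\tilde Y=0$.

To see the idea, let $a$ be the vector of signal left in the residuals. To first order, $\widetilde W$ is a Brownian motion with drift $S_ta$. Its noise is already normal, but the weights $S_t$ are random. The matrix $O_t$ replaces them, nearly, by the constant $c_t$.

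Let $\widehat\Gamma=N^{-1}\sum_{i\le N}(X_i-\bar X)^{\otimes2}$ have rank $J_{\max}$ and eigenpairs $(\hat\gamma_j,\hat\phi_j)$. Put $\widehat\Gamma_J^{1/2}=\sum_{j\le J}\hat\gamma_j^{1/2}\hat\phi_j^{\otimes2}$ and $\widehat\Pi_J=\sum_{j\le J}\hat\phi_j^{\otimes2}$. The FPCR estimator based on $\tilde Y$, and its operator-scaled error, are

$$\tilde\beta_J=\sum_{j\le J}\frac{\sum_{i\le N}\tilde Y_i\langle X_i-\bar X,\hat\phi_j\rangle}{N\hat\gamma_j}\,\hat\phi_j,\qquad T_J=\frac{\sqrt N}{\hat\sigma}\,\widehat\Gamma_J^{1/2}(\tilde\beta_J-\beta).$$

### 2.3 Gaussian approximation results

Let $\mathcal F_n$ be generated by all the regressors and by the responses that were set aside. Both $N$ and $\hat\sigma$ are $\mathcal F_n$-measurable. Write $\mathbf x_\beta=(\langle\beta,X_i-\bar X\rangle)_{i\le N}$, and let $\mathsf d_{TV}$ denote total variation distance.

**Theorem 2.1.**

(a) *(Gaussian approximation.) For each $A\ge1$ there is a constant $C_A$ such that, for every model in $\mathcal M_A$ and all $n\ge n_0$,*

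$$\mathsf E\,\mathsf d_{TV}\Big(\mathcal L(\tilde Y\mid\mathcal F_n),\ \mathsf N(\mathbf x_\beta,\hat\sigma^2\mathrm{Id})\Big)\le\Delta_n\equiv C_A\,(\rho_n+n^{-1/4})^{1/7}.$$

*In particular, the left side tends to zero under (A1)–(A2).*

(b) *(Efficiency.) Under (A1)–(A2), $N/n\to1$ and $\hat\sigma^2\to1/I(Q)$ in probability, uniformly over bounded sets of $(\alpha,\beta)$. Here $1/\infty=0$.*

The vectors $\mathbf u_j=(N\hat\gamma_j)^{-1/2}(\langle X_i-\bar X,\hat\phi_j\rangle)_{i\le N}$ are orthonormal, and

$$T_J=\hat\sigma^{-1}\sum_{j\le J}\mathbf u_j^\top(\tilde Y-\mathbf x_\beta)\,\hat\phi_j .$$

This is the bias cancellation found by Yeon (2026). Let $G_J=\sum_{j\le J}\xi_j\hat\phi_j$, with independent standard normal $\xi_j$. Part (a) then gives the following.

**Corollary 2.1.** *For every model in $\mathcal M_A$,*

$$\mathsf E\,\mathsf d_{TV}\Big(\mathcal L\big((T_J)_{J\le J_{\max}}\mid\mathcal F_n\big),\ \mathcal L\big((G_J)_{J\le J_{\max}}\mid\mathcal F_n\big)\Big)\le\Delta_n .$$

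The limit $1/I(Q)$ is at most $\mathsf{var}(\varepsilon)$, with equality only for normal or degenerate errors. For the Laplace errors in the simulations of Yeon (2026), it is half the variance. For standard Cauchy errors it equals 2. It cannot be improved even when the laws of $X$ and $\varepsilon$ are known.

**Theorem 2.2.** *Fix laws of $X$ and $\varepsilon$ satisfying (A1)–(A2), with $\Gamma\ne0$ and $I(Q)<\infty$. Consider any sequence of randomized maps from the data to triples $(N,\hat\sigma,\tilde Y)$ with $N\le n$ and $\hat\sigma>0$. Suppose that*

$$\sup_{|\alpha|+\|\beta\|\le1}\mathsf E\,\mathsf d_{TV}\Big(\mathcal L(\tilde Y\mid X_1,\dots,X_n,N,\hat\sigma),\ \mathsf N(\mathbf x_\beta,\hat\sigma^2\mathrm{Id})\Big)\to0 .$$

*If $N/n\to1$ in probability and $\mathsf P(\hat\sigma\le\sigma_0)\to1$ under $(\alpha,\beta)=(0,0)$, then $\sigma_0^2\ge1/I(Q)$.*

**Remark.** The kurtosis bound cannot simply be dropped. Let $X=e_j$ with probability $2^{-j}$, and let $\varepsilon$ have density $e^{-|y|}/2$. Take $n=2^j$. With probability tending to $1/(2e)$, exactly one regressor $X_i$ equals $e_j$ and its index is at most $n/2$. Given this event, the two error probabilities of any test of $\beta=0$ against $\beta=ue_j$ sum to at least $e^{-u/2}$.

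Now suppose a transformation with $N\ge n/2$ had vanishing total variation error and $\mathsf P(\hat\sigma\le\sigma_0)\to1$, uniformly on bounded sets of slopes. The test $\{\tilde Y_i>u/2\}$ would have error sum at most $2\Phi(-u/(2\sigma_0))+o(1)$. This is a contradiction for large $u$.

## 3 Statistical applications

### 3.1 Tests and confidence regions after selecting the truncation level

Let $\Psi(y)$ be any real statistic of a response vector $y\in\mathbb R^N$. It may also depend on $\mathcal F_n$. For example, $\Psi$ may select $J$ by cross-validation and return the $L^2$ or supremum norm of the operator-scaled estimator.

Draw independent vectors $\xi^{*1},\dots,\xi^{*K}$ from $\mathsf N(0,\mathrm{Id})$ and define the bootstrap $p$-value

$$\hat p=\frac{1+\#\{k:\Psi(\hat\sigma\xi^{*k})\ge\Psi(\tilde Y)\}}{K+1}.$$

The selection is thus repeated in each draw.

**Theorem 3.1.** *Consider a model in $\mathcal M_A$ and a level $\eta\in(0,1)$.*

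(a) *Under $H_0:\beta=0$, we have $\mathsf P(\hat p\le\eta)\le\eta+\Delta_n$ for every $\Psi$. For every $\beta$, the power is within $\Delta_n$ of the power obtained when $\tilde Y$ is drawn from $\mathsf N(\mathbf x_\beta,\hat\sigma^2\mathrm{Id})$.*

(b) *Let $\mathcal C_J\subset\mathbb H$ be $\mathcal F_n$-measurable sets with $\mathsf P(G_J\in\mathcal C_J\text{ for all }J\mid\mathcal F_n)\ge1-\eta$. Then every data-dependent level $\widehat J\le J_{\max}$ satisfies*

$$\mathsf P(T_{\widehat J}\in\mathcal C_{\widehat J})\ge1-\eta-\Delta_n .$$

Permutation would also control the size in (a). The additional content is the power statement: every test has the power it would have under normal errors of the efficient variance. In (b), the selection rule need not be specified in advance.

### 3.2 Confidence interval for a projection

Suppose a bound $\|\beta\|\le R$ is available, and put $\hat\tau_J(v)=\sum_{j\le J}\hat\gamma_j^{-1}\langle v,\hat\phi_j\rangle^2$. We choose

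$$J_R=\#\{j:\hat\gamma_j\ge\hat\sigma^2/(NR^2)\}.$$

Following the bias-aware approach of Donoho (1994), let $z=\Phi^{-1}(1-\eta/2)$ and define

$$CI(v)=\langle\tilde\beta_{J_R},v\rangle\pm\Big\{z\hat\sigma\sqrt{\hat\tau_{J_R}(v)/N}+R\,\|v-\widehat\Pi_{J_R}v\|\Big\}.$$

When $I(Q)<\infty$, the benchmark for its length is

$$\omega_n(v)=\big\langle(nI(Q)\Gamma+R^{-2})^{-1}v,\,v\big\rangle^{1/2}.$$

**Theorem 3.2.** *Assume (A1)–(A2), and let $\eta\in(0,1/8]$.*

(a) *For every model in $\mathcal M_A$ with $\|\beta\|\le R$ and every $v\in\mathbb H$, the interval $CI(v)$ covers $\langle\beta,v\rangle$ with probability at least $1-\eta-\Delta_n$.*

(b) *Let $I(Q)<\infty$. With probability tending to one, $CI(v)$ has length at most $C\omega_n(v)$ for all $v$ simultaneously. The constant $C$ depends only on $\eta$ and $\kappa$.*

(c) *Let $I(Q)<\infty$. Consider any interval with coverage at least $1-\eta$ whenever $\|\beta\|\le R$ and $|\alpha|\le R\|\mathsf EX\|$. It may use the laws of $X$ and $\varepsilon$. Under $(\alpha,\beta)=(0,0)$, its length is at least $\omega_n(v)/2$ with probability at least $1/2$.*

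Over a ball of slopes, therefore, one truncation level is optimal up to constants for every direction. No relation between the smoothness of $v$, $\beta$ and $X$ is needed. If the eigenvalues of $\Gamma$ decay like $j^{-a}$, the population analogue of $J_R$ has order $n^{1/a}$. This is far outside the range $J=o(n^{1/(2a+3)})$ allowed by the eigengap condition of Yeon (2026).

## 4 Conclusion

Under (A1)–(A2), normality of the errors can be arranged from the data, at the smallest possible variance. The operator-scaled FPCR estimator then has its exact Gaussian theory, up to $\Delta_n$, at all truncation levels at once.

The result has three limitations. It concerns FPCR applied to randomized responses; as noted in Section 1.2, it is false for the original responses. It compares experiments in one direction only, so we do not claim Le Cam equivalence. Finally, the constants are large and the convergence of $\hat\sigma^2$ may be slow. The tuning was chosen for the proof, and we have not studied a numerical implementation.

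## Appendix A. Preliminaries

For $h\in\mathbb R\times\mathbb H$, write $\|h\|_Z^2=\mathsf E\langle h,Z\rangle^2$. Condition (A2) and the inequality $(x+y)^4\le8(x^4+y^4)$ give the first bound below. Hölder's inequality then gives the second:

$$\mathsf E\langle h,Z\rangle^4\le8\kappa\|h\|_Z^4,\qquad\|h\|_Z^2\le8\kappa\,(\mathsf E|\langle h,Z\rangle|)^2.\tag{A.1}$$

Constants $c,C>0$ depend only on $A$ unless stated otherwise. The symbol $\lesssim$ hides a factor $Ce^{CL^4}$, and $\lesssim_w$ hides a further factor $e^{CL^2|w|}$. By the choice of $L$, uniformly in $t\le1$,

$$e^{CL^4}\le C'\delta^{-1/42},\qquad\int e^{CL^2|w|}\,\mathsf N(0,t)(dw)\lesssim1.\tag{A.2}$$

We use two published results.

**(R1)** (Lehec, 2013, Proposition 1.) Let $B$ be a Brownian motion in $\mathbb R^N$ and let $x_t$ be progressively measurable. The relative entropy of the law of $B+\int_0^\cdot x_t\,dt$ on $[0,1]$ with respect to Wiener measure is at most $\frac12\mathsf E\int_0^1\|x_t\|^2dt$.

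**(R2)** (Oliveira, 2016, Theorem 1.1.) Let $\zeta_1,\dots,\zeta_k$ be iid in $\mathbb R^p$ with $\mathsf E(x^\top\zeta_1)^4\le\kappa'\{\mathsf E(x^\top\zeta_1)^2\}^2<\infty$ for all $x$. There is $c=c(\kappa')>0$ such that, if $p\le ck$, then with probability at least $1-2e^{-ck}$,

$$\sum_{i\le k}(x^\top\zeta_i)^2\ge\frac k2\,\mathsf E(x^\top\zeta_1)^2\quad\text{for all }x.$$

The next lemma applies to the matrices of Step 5.

**Lemma A.1.** *Let $P$ be an orthogonal projection, let $S$ be symmetric, and let $c>0$. Suppose that $M=PMP$ and $M+M^\top=P(c^{-2}S^2-\mathrm{Id})P$. Then $\mathrm{Id}+M^\top$ is invertible, and $O=c^{-1}(\mathrm{Id}+M^\top)^{-1}PS$ satisfies, for all $x$,*

$$\|Ox\|\le\|x\|,\qquad\|Ox\|\le2c^{-1}\|PSx\|,\qquad\|OSPx-cPx\|\le2c\|Mx\| .$$

*Proof.* Put $\Sigma=c^{-2}PS^2P$. Then $\mathrm{Id}+M+M^\top=(\mathrm{Id}-P)+\Sigma\succeq\Sigma\succeq0$. Hence $x^\top(\mathrm{Id}+M^\top)x\ge\|x\|^2/2$, so the inverse exists and has norm at most 2. This proves the second bound.

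Next, $(\mathrm{Id}+M^\top)(\mathrm{Id}+M)\succeq\mathrm{Id}+M+M^\top\succeq\Sigma$. Therefore

$$OO^\top=(\mathrm{Id}+M^\top)^{-1}\Sigma(\mathrm{Id}+M)^{-1}\preceq\mathrm{Id},$$

which is the first bound. Finally, $\Sigma=(\mathrm{Id}+M^\top)P+M$ gives $OSP=cP+c(\mathrm{Id}+M^\top)^{-1}M$, and the third bound follows. ∎

## Appendix B. Proof of the theorems

### B.1 Proof of Theorem 2.1(a)

**Reduction.** Minkowski's inequality and (A.1) give $\mathsf E\operatorname{dist}(X,F)^4\le8\kappa\rho_n^2$. By Chebyshev's inequality, $\mathsf P(\delta<\min\{1,\rho_n\})\le Cn^{-1/2}$. Also $\mathsf E\delta\le n^{-1/4}+2\rho_n$.

By Jensen's inequality, it therefore suffices to condition on $\mathcal I_0$ and prove the bound $C\delta^{1/7}$ when

$$\rho_n\le\delta\le\delta_0.\tag{B.1}$$

For $\delta>\delta_0$ that bound is trivial. We choose $\delta_0=\delta_0(A)<1$ so small that $L\ge2A+2$ and (R2) applies with $k=N-1$, $\kappa'=8A$ and $p\le3\sqrt\delta\,n$. By (A.2), a bound $\lesssim\delta^{1/6}$ is enough.

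Put $r=\delta^{1/6}n^{-1/4}$. Lemma C.2 provides a number $\mu$ with $|\mu|\le A+1$ such that $h=(\alpha+\mu,\beta)-\check\theta$ satisfies $\|h\|\le2L$ and $\mathsf P(\|h\|_Z>r)\lesssim\delta^{1/6}$.

Condition also on $\mathcal I_1$, and assume $\|h\|_Z\le r$. For $i\notin\mathcal I_0\cup\mathcal I_1$,

$$\hat\varepsilon_i=a_i+(\varepsilon_i+u_0),\qquad a_i=\langle\beta-\check\beta,X_i-\mathsf EX\rangle,\qquad u_0=\mathsf E\langle h,Z\rangle-\mu .$$

Here $\mathsf Ea_i=0$, $\mathsf Ea_i^2\le r^2$, $\mathsf Ea_i^4\le Cr^4$ and $|u_0|\le A+2$. Let $Q^\circ$ be the law of $\varepsilon+u_0$, and write $\Lambda,b,s,\iota$ for the functions of Step 3 with $\nu=Q^\circ$. Put $a=(a_i)_{i\le N}$.

**Estimation of the drift.** Let $\varphi_0=e^{wg-tg^2/2}$ and $\varphi_1=g\varphi_0$, viewed as functions of $y$. These functions, their first three derivatives and $1/\varphi_0$ are all $\lesssim_w1$ in absolute value. Moreover,

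$$b_\nu(t,w,u)=\frac{\int\varphi_1(y+u)\,\nu(dy)}{\int\varphi_0(y+u)\,\nu(dy)} .$$

Hence, uniformly in $\nu$, $t$ and $u$,

$$\Lambda_\nu+|\partial_u\Lambda_\nu|+|\partial_ub_\nu|+|\partial_u^2b_\nu|\lesssim_w1.\tag{B.2}$$

The variable $a_i$ is centered and independent of $\varepsilon_i$. For $\varphi\in C_b^2$, Taylor's formula therefore gives

$$\mathsf E\Big(\int\varphi\,d\widehat Q-\int\varphi\,dQ^\circ\Big)^2\le\frac{\|\varphi\|_\infty^2}m+\|\varphi''\|_\infty^2r^4\lesssim\frac{\|\varphi\|_\infty^2+\|\varphi''\|_\infty^2}n.\tag{B.3}$$

Let $\mathcal E(t,w)=|\widehat\Lambda-\Lambda|+|\hat b-b|+|\hat s-s|$, evaluated at $u=0$. At $u=0$, each of $\Lambda_\nu,b_\nu,s_\nu$ is a rational function of the $\nu$-integrals of $\varphi_0,\varphi_1,\varphi_0',\varphi_1'$. Its denominator is a power of $\int\varphi_0\,d\nu$. Thus (B.3) yields $\mathsf E\,\mathcal E(t,w)^2\lesssim_w1/n$.

Fix a constant $C_1$ large enough to absorb the finitely many factors $e^{CL^2|w|}$ used below. Then

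$$\epsilon_t^2\equiv\int\mathcal E(t,w)^2e^{C_1L^2|w|}\,\mathsf N(0,t)(dw)\quad\text{satisfies}\quad\mathsf E\epsilon_t^2\lesssim1/n.\tag{B.4}$$

The function $\hat\iota$ is continuous, and $\hat\iota(0)=(\int g'\,d\widehat Q)^2$. Since $Q^\circ([-L,L])\ge3/4$, we have $\int g'\,dQ^\circ\ge\frac34L\operatorname{sech}^2(1)>2$. So (B.3) gives $\mathsf P(\widehat I=0)\lesssim1/n$.

**Relative entropy.** Write $\mathsf E'$ for expectation given $\mathcal F_n$. Given $\mathcal F_n$, the processes $W_i$ are independent. By the Cameron–Martin formula, $W_i(t)$ has law

$$\Lambda(t,w,a_i)\,\mathsf N(0,t)(dw),\tag{B.5}$$

and the conditional mean of $g(\hat\varepsilon_i)$ given the path up to time $t$ is $b(t,W_i(t),a_i)$.

By Lévy's characterization, the processes $W_i-\int_0^\cdot b(t,W_i(t),a_i)\,dt$, together with $B'$, form a standard Brownian motion in the filtration generated by $(W,B')$. In this filtration, $\widetilde W$ has drift $S_ta+\zeta+\zeta'$, where

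$$\zeta_i=(b-\hat b)(t,W_i(t),0),\qquad\zeta_i'=b(t,W_i(t),a_i)-b(t,W_i(t),0)-a_i\hat s(t,W_i(t)).$$

Applying Lévy's characterization again, $U$ is a standard Brownian motion plus the drift $c_t(\mathrm{Id}-H_{-1})a+x_t$, where

$$x_t=O_t(S_ta+\zeta+\zeta')-c_t(\mathrm{Id}-H_{-1})a .$$

The vector $(\mathrm{Id}-H_{-1})a$ has entries $\langle\beta-\check\beta,X_i-\bar X\rangle$. If $x_t$ were zero, (2.2) would therefore have exactly the law $\mathsf N(\mathbf x_\beta,\hat\sigma^2\mathrm{Id})$. By (R1) and Pinsker's inequality, on $\{\widehat I>0\}$,

$$\mathsf d_{TV}\big(\mathcal L(\tilde Y\mid\mathcal F_n),\mathsf N(\mathbf x_\beta,\hat\sigma^2\mathrm{Id})\big)^2\le\frac14\int_0^1\mathsf E'\|x_t\|^2dt.\tag{B.6}$$

**The drift error.** If $c_t=0$, then $x_t=0$. Otherwise $L^{-1/2}\le c_t\lesssim1$, and

$$x_t=(O_tS_tPa-c_tPa)+O_tS_t(a-Pa)-c_t(a-H_qa)+O_t\zeta+O_t\zeta' .$$

Since $\|a-H_qa\|\le\|a-Pa\|$, Lemma A.1 gives

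$$\|x_t\|\lesssim\|M_ta\|+\|S_t(a-Pa)\|+\|a-Pa\|+\|PS_t\zeta\|+\|\zeta'\|.\tag{B.7}$$

For an $\mathcal F_n$-measurable orthogonal projection $\Pi$ and a vector $y$ with conditionally independent entries,

$$\mathsf E'\|\Pi y\|^2\le\|\Pi\,\mathsf E'y\|^2+\sum_i\Pi_{ii}\,\mathsf E'y_i^2.\tag{B.8}$$

We now bound the terms of (B.7).

*(i) The term $M_ta$.* Put $a^{(k)}=(H_q-\frac12H_k-\frac12H_{k-1})a$. The ranges of the $P_k$ are orthogonal, so $\|M_ta\|^2=\sum_k\|P_kD_ta^{(k)}\|^2$. By (B.5),

$$\mathsf E'(D_t)_{ii}=c_t^{-2}\int\hat s(t,w)^2\{\Lambda(t,w,a_i)-\widehat\Lambda(t,w,0)\}\,\mathsf N(0,t)(dw).$$

From (B.2) and the Cauchy–Schwarz inequality, $|\mathsf E'(D_t)_{ii}|\lesssim|a_i|+\epsilon_t$ and $\mathsf E'(D_t)_{ii}^2\lesssim1$. Thus (B.8) gives

$$\mathsf E'\|M_ta\|^2\lesssim\sum_{k=0}^q\sum_i\{a_i^2+\epsilon_t^2+(H_k)_{ii}\}(a_i^{(k)})^2 .$$

*(ii) The term $PS_t\zeta$.* The entries of $y=S_t\zeta$ are one common function evaluated at the $W_i(t)$. This function is $\lesssim_w\mathcal E(t,w)$ in absolute value. By (B.2) and (B.5), $\mathsf E'y_i^2\lesssim\epsilon_t^2$.

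Likewise, $\mathsf E'y_i$ differs by $\lesssim|a_i|\epsilon_t$ from its value at $a_i=0$, and that value does not depend on $i$. Since $P$ annihilates constant vectors, (B.8) gives

$$\mathsf E'\|PS_t\zeta\|^2\lesssim\epsilon_t^2(\|a\|^2+\operatorname{rank}P).$$

*(iii) The remaining terms.* By (B.2), $\mathsf E'\|S_t(a-Pa)\|^2\lesssim\|a-Pa\|^2$. Taylor's formula gives $|\zeta_i'|\lesssim_w|a_i|\mathcal E(t,w)+a_i^2$ at $w=W_i(t)$. Hence $\mathsf E'\|\zeta'\|^2\lesssim\epsilon_t^2\|a\|^2+\sum_ia_i^4$.

Given $\mathcal I_0$ and $\mathcal I_1$, the number $\epsilon_t$ depends only on $\mathcal I_2$. It is therefore independent of $a$ and the $H_k$. Average over $\mathcal I_2$ using (B.4), and note that $(H_k)_{ii}\ge1/N$. The averaged right side of (B.6) is then $\lesssim\mathcal K$, where

$$\mathcal K=\sum_{k=0}^q\sum_i\{a_i^2+(H_k)_{ii}\}(a_i^{(k)})^2+\|a-Pa\|^2+\sum_ia_i^4+\frac{\|a\|^2+\operatorname{rank}P}n .$$

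**Averaging over the regressors.** Let $r_k=\inf_{\theta\in V_{d_k}}\|h-\theta\|_Z$ and $r_{-1}=(\mathsf Ea_1^2)^{1/2}\le r$. These numbers decrease in $k$. Condition on $\mathcal I_3$, and let $\Omega$ be the event of Lemma C.4. Because

$$a^{(k)}=\tfrac12(a-H_ka)+\tfrac12(a-H_{k-1}a)-(a-H_qa),$$

that lemma gives $\mathsf E[\mathbb I_\Omega(a_i^{(k)})^4]\le Cr_{k-1}^4$. By the Cauchy–Schwarz inequality and $nr^2\le d_0$,

$$\mathsf E\Big[\mathbb I_\Omega\sum_i\{a_i^2+(H_k)_{ii}\}(a_i^{(k)})^2\Big]\le C(nr^2+d_k)r_{k-1}^2\le Cd_kr_{k-1}^2 .$$

Also $\|a-Pa\|^2=\|a-H_qa\|^2+\|H_{-1}a\|^2$, where $\mathsf E\|H_{-1}a\|^2\le r^2$. Moreover, $\operatorname{rank}P\le3d_q\le3\sqrt\delta\,n$. Consequently,

$$\mathsf E[\mathbb I_\Omega\mathcal K\mid\mathcal I_3]\le C\Big(d_0r^2+nr^4+\sqrt\delta+\frac n{d_q}\sum_{k=0}^qd_kr_k^2\Big).$$

The distance from $h$ to $V_d$ decreases in $d$. Lemma C.3 therefore gives

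$$\mathsf E\sum_{k=0}^qd_kr_k^2\le2\,\mathsf E\sum_{d<d_q}\inf_{\theta\in V_d}\|h-\theta\|_Z^2\le CL^2\delta .$$

Finally, $n/d_q\le CL\delta^{-1/2}$, $d_0r^2\le2\delta^{1/3}$ and $nr^4=\delta^{2/3}$. Thus $\mathsf E[\mathbb I_\Omega\mathcal K]\lesssim\delta^{1/3}$.

Apply Jensen's inequality in (B.6), and add the probabilities of $\{\|h\|_Z>r\}$, $\{\widehat I=0\}$ and $\Omega^c$. The expected total variation distance is $\lesssim\delta^{1/6}$, as required. ∎

### B.2 Proof of Theorem 2.1(b)

Since $\mathsf E\delta\to0$, we have $L\to\infty$ and $N/n\to1$ in probability. The conditions imposed in the reduction above hold with probability tending to one.

By (B.2), $|\hat\iota(t)-\iota(t)|\lesssim\epsilon_t$. With $I_L=\int_0^1\iota(t)\,dt$, the bounds (B.4) and (A.2) give

$$\mathsf E|\widehat I-I_L|\le L^{-1}+C\delta^{-1/42}n^{-1/2}\le L^{-1}+C\delta .$$

It remains to show that $I_L\to I(Q)$ as $L\to\infty$, uniformly in $|u_0|\le A+2$.

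Let $W(t)=tg(\varepsilon+u_0)+B(t)$, with $B$ a real Brownian motion, and put $\psi(t,w)=\partial_u\log\Lambda(t,w,0)$. The equation $\partial_t\Lambda+\frac12\partial_w^2\Lambda=0$ implies

$$\partial_t\psi+\tfrac12\partial_w^2\psi+b(t,w,0)\,\partial_w\psi=0 .$$

Also $\partial_w\psi=s$ and $\psi(0,0)=0$. Itô's formula and Itô's isometry give $I_L=\mathsf E\psi(1,W(1))^2$.

If $I(Q)<\infty$ and $Q$ has density $f$, integration by parts shows that $\psi(1,W(1))=\mathsf E[-(f'/f)(\varepsilon)\mid W(1)]$. Hence $I_L\le I(Q)$ in all cases.

For the reverse inequality, take $\varphi$ as in (2.1) and put $\varepsilon_L=W(1)/L-u_0$. Differentiate $\mathsf E\varphi(\{g(\varepsilon+u_0+u)+B(1)\}/L-u_0)$ at $u=0$, once directly and once through (B.5). This gives

$$\mathsf E\big[\varphi'(\varepsilon_L)\,g'(\varepsilon+u_0)/L\big]=\mathsf E\big[\varphi(\varepsilon_L)\,\psi(1,W(1))\big].$$

As $L\to\infty$, we have $\varepsilon_L\to\varepsilon$ and $g'(\varepsilon+u_0)/L\to1$ almost surely, uniformly in $u_0$. The Cauchy–Schwarz inequality and dominated convergence yield

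$$\liminf_{L\to\infty}\ \inf_{u_0}I_L\ge\{\mathsf E\varphi'(\varepsilon)\}^2/\mathsf E\varphi(\varepsilon)^2 .$$

Taking the supremum over $\varphi$ proves the claim. All the bounds depend on $(\alpha,\beta)$ only through $A$. ∎

### B.3 Proof of Theorem 2.2

Choose $v$ with $\langle\Gamma v,v\rangle=1$, and consider the submodel $Y=u\langle v,X-\mathsf EX\rangle+\varepsilon$. It is differentiable in quadratic mean at $u=0$, with information $I(Q)$. Hence the alternatives $u=n^{-1/2}$ are contiguous to $u=0$. Any tests with size tending to $1/2$ have limiting power at most $\Phi(I(Q)^{1/2})$ against them (van der Vaart, 1998, Theorems 7.2 and 15.4).

Now reject when $\mathbf x_v^\top\tilde Y>0$. By assumption, the size tends to $1/2$ and the power is $\mathsf E\Phi(\|\mathbf x_v\|/(\hat\sigma\sqrt n))+o(1)$. By contiguity, $\|\mathbf x_v\|^2/n\to1$ in probability and $\mathsf P(\hat\sigma\le\sigma_0)\to1$ under the alternatives as well. Thus $\Phi(1/\sigma_0)\le\Phi(I(Q)^{1/2})$. ∎

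### B.4 Proof of Theorem 3.1

By Theorem 2.1(a), replacing $\tilde Y$ by a draw from $\mathsf N(\mathbf x_\beta,\hat\sigma^2\mathrm{Id})$ changes the rejection probability by at most $\Delta_n$. After this replacement the $K+1$ statistics are exchangeable under $H_0$, which proves (a). Part (b) follows from Corollary 2.1, applied to the event $\{T_J\in\mathcal C_J\text{ for all }J\}$. ∎

### B.5 Proof of Theorem 3.2

(a) For $J=J_R$, which is $\mathcal F_n$-measurable,

$$\langle\tilde\beta_J-\beta,v\rangle=\frac{\hat\sigma}{\sqrt N}\sum_{j\le J}\hat\gamma_j^{-1/2}\langle v,\hat\phi_j\rangle\langle T_J,\hat\phi_j\rangle-\langle\beta,v-\widehat\Pi_Jv\rangle .$$

Apply Corollary 2.1 to the sum and the Cauchy–Schwarz inequality to the last term.

(b) Put $\hat\lambda=\hat\sigma^2/(NR^2)$ and $\lambda=1/(nI(Q)R^2)$. By Theorem 2.1(b), $\hat\lambda/\lambda\to1$ in probability. By the definition of $J_R$, the squared half-length of $CI(v)$ is at most

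$$2(z^2+1)R^2\hat\lambda\,\langle(\widehat\Gamma+\hat\lambda)^{-1}v,v\rangle .$$

Since $\omega_n(v)^2=R^2\lambda\langle(\Gamma+\lambda)^{-1}v,v\rangle$, it suffices to show that $\widehat\Gamma+\lambda\succeq(\Gamma+\lambda)/(32\kappa)$ with probability tending to one.

Let $C_2=(2+\|\mathsf EX\|)R\,I(Q)^{1/2}$. Apply Lemma C.1 to the absolute value function, with radii $1$ and $C_2\sqrt n$. Its bound tends to zero because $\rho_n\to0$. Together with (A.1), this shows that with probability tending to one,

$$\frac1N\sum_{i\le N}\langle h,Z_i\rangle^2\ge\frac{\|h\|_Z^2}{32\kappa}\quad\text{whenever }\|h\|\le C_2\sqrt n\,\|h\|_Z .$$

We may also assume $\|\bar X\|\le1+\|\mathsf EX\|$.

Let $x\in\mathbb H$. If $\lambda\|x\|^2\le\langle\Gamma x,x\rangle$, the display applies to $h=(-\langle x,\bar X\rangle,x)$ and gives $\langle\widehat\Gamma x,x\rangle\ge\langle\Gamma x,x\rangle/(32\kappa)$. Otherwise $\lambda\|x\|^2\ge\frac12\langle(\Gamma+\lambda)x,x\rangle$. The operator inequality follows in both cases.

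(c) We may assume $v\ne0$. Put

$$\beta_1=\frac{(nI(Q)\Gamma+R^{-2})^{-1}v}{2\omega_n(v)},\qquad\alpha_1=-\langle\beta_1,\mathsf EX\rangle .$$

Then $\langle\beta_1,v\rangle=\omega_n(v)/2$ and $nI(Q)\langle\Gamma\beta_1,\beta_1\rangle+R^{-2}\|\beta_1\|^2=1/4$.

The error density satisfies $\int(\sqrt{f(y-u)}-\sqrt{f(y)})^2dy\le I(Q)u^2/4$. Hence the squared Hellinger distance between the data laws at $(0,0)$ and $(\alpha_1,\beta_1)$ is at most $1/16$, and their total variation distance is at most $1/4$. Under $(0,0)$, the interval therefore contains both $0$ and $\omega_n(v)/2$ with probability at least $1-2\eta-1/4\ge1/2$. ∎

## Appendix C. Ancillary lemmas

Throughout this appendix we condition on $\mathcal I_0$.

**Lemma C.1.** *Suppose that $\varphi(y,\cdot)$ is 1-Lipschitz and $\varphi(y,0)=0$ for every $y$. For $k$ independent observations and radii $r,r'>0$,*

$$\mathsf E\sup_{\|h\|_Z\le r,\ \|h\|\le r'}\Big|\frac1k\sum_{i\le k}\varphi(\varepsilon_i,\langle h,Z_i\rangle)-\mathsf E\varphi(\varepsilon,\langle h,Z\rangle)\Big|\le\frac4{\sqrt k}\Big(r\sqrt{2n^{1/4}}+r'\sqrt{\rho_n}\Big).$$

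*Proof.* Let $\bar Z^\pm=k^{-1}\sum_i\pm Z_i$, with independent random signs. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the left side is at most $4\,\mathsf E\sup_h|\langle h,\bar Z^\pm\rangle|$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathsf EZ^{\otimes2}$, and let $p=1+\dim F\le2n^{1/4}$. Split $h$ into its components along the first $p$ eigenvectors and along the rest. By the Cauchy–Schwarz inequality, these contribute at most $r\sqrt{p/k}$ and $r'(\sum_{j>p}\lambda_j/k)^{1/2}$, respectively. Ky Fan's principle gives $\sum_{j>p}\lambda_j\le\mathsf E\operatorname{dist}(Z,\mathbb R\times F)^2=\rho_n$. ∎

**Lemma C.2.** *Assume (B.1), and let $r=\delta^{1/6}n^{-1/4}$. There is $\mu=\mu(Q)$ with $|\mu|\le A+1$ such that $h=(\alpha+\mu,\beta)-\check\theta$ satisfies $\|h\|\le2L$ and $\mathsf P(\|h\|_Z>r)\le CL^{3/2}\delta^{1/6}$.*

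*Proof.* We have $|\ell'|\le1$ and $\frac34\ell'(1)>\frac14$. Hence the continuous function $\mu\mapsto\mathsf E\ell'(\varepsilon-\mu)$ has a zero in $[-A-1,A+1]$. The point $(\alpha+\mu,\beta)$ has norm at most $2A+1\le L$. It is therefore feasible in Step 2, and $\|h\|\le2L$.

Put $\varphi(y,u)=\ell(y-\mu+u)-\ell(y-\mu)$ and $\bar\ell(u)=\mathsf E\varphi(\varepsilon,u)$. The function $\bar\ell$ is convex, with $\bar\ell(0)=\bar\ell'(0)=0$ and $\bar\ell''\ge\frac34\ell''(2A+2)$ on $[-1,1]$. Thus $\bar\ell(u)\ge c\min\{u^2,1\}$. By (A.1) and the Paley–Zygmund inequality, $\mathsf E\bar\ell(\langle h',Z\rangle)\ge cr^2$ whenever $\|h'\|_Z=r$.

Suppose $\|h\|_Z>r$, and let $h'=rh/\|h\|_Z$. Convexity and the definition of $\check\theta$ give $\sum_{i\in\mathcal I_1}\varphi(\varepsilon_i,\langle h',Z_i\rangle)\le0$. The supremum in Lemma C.1, with $k=m$ and $r'=2L$, is then at least $cr^2$. By Markov's inequality and $n^{-1/4}\le\delta$,

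$$\mathsf P(\|h\|_Z>r)\le\frac{C\,(rn^{1/8}+L\sqrt\delta)}{r^2\sqrt m}\le CL^{3/2}\delta^{1/6}.\qquad∎$$

**Lemma C.3.** *For every fixed $h\in\mathbb R\times\mathbb H$,*

$$\mathsf E\sum_{d=0}^{m-1}\inf_{\theta\in V_d}\|h-\theta\|_Z^2\le8\kappa\rho_n\|h\|^2 .$$

*Proof.* Let $h_d$ be the component of $h$ orthogonal to $V_d$ in $\mathbb R\times\mathbb H$. Put $Z'=(1,X'_{d+1})$. Since $V_{d+1}=V_d+\operatorname{span}\{Z'\}$,

$$|\langle h_d,Z'\rangle|=\operatorname{dist}(Z',V_d)\,\big(\|h_d\|^2-\|h_{d+1}\|^2\big)^{1/2}.$$

Write $\mathsf E_d$ for expectation given $X_1',\dots,X_d'$. Since $V_d\supset\mathbb R\times F$, we have $\mathsf E_d\operatorname{dist}(Z',V_d)^2\le\rho_n$. By (A.1) and the Cauchy–Schwarz inequality,

$$\|h_d\|_Z^2\le8\kappa\,(\mathsf E_d|\langle h_d,Z'\rangle|)^2\le8\kappa\rho_n\,\mathsf E_d\big(\|h_d\|^2-\|h_{d+1}\|^2\big).$$

The infimum in the statement is at most $\|h_d\|_Z^2$. After taking expectations, the sum telescopes. ∎

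**Lemma C.4.** *Assume (B.1), condition on $\mathcal I_1$ and $\mathcal I_3$, and let $a$ and $r_k$ be as in Section B.1. There is an event $\Omega$, determined by the retained regressors, with $\mathsf P(\Omega^c)\le C/n$ and such that for all $i\le N$,*

$$\mathsf E[\mathbb I_\Omega(H_k)_{ii}^2]\le C(d_k/n)^2\quad(0\le k\le q),$$

$$\mathsf E[\mathbb I_\Omega(a-H_ka)_i^4]\le Cr_k^4\quad(-1\le k\le q).$$

*Proof.* For $k=-1$, read $V_{d_k}$ as $\mathbb R\times\{0\}$. Elements of $V_{d_q}$ with $\|\theta\|_Z=0$ almost surely vanish at every $Z_i$, so we work modulo them. Let $\Omega_i$ be the event

$$\sum_{l\le N,\ l\ne i}\langle\theta,Z_l\rangle^2\ge\frac{N-1}2\|\theta\|_Z^2\quad\text{for all }\theta\in V_{d_q},$$

and let $\Omega=\bigcap_i\Omega_i$. Since $\dim V_{d_k}\le3d_k$ for $k\ge0$, (R2) gives $\mathsf P(\Omega^c)\le2ne^{-cn}$.

Let $\{\theta_j\}$ be a $\|\cdot\|_Z$-orthonormal basis of $V_{d_k}$. On $\Omega_i$,

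$$(H_k)_{ii}=\sup_{\theta\in V_{d_k}\setminus\{0\}}\frac{\langle\theta,Z_i\rangle^2}{\sum_l\langle\theta,Z_l\rangle^2}\le\frac2{N-1}\sum_j\langle\theta_j,Z_i\rangle^2 .$$

Minkowski's inequality and (A.1) give the first bound.

For the second bound, choose $\theta^*\in V_{d_k}$ with $\|h-\theta^*\|_Z=r_k$, and put $y_l=\langle h-\theta^*,Z_l\rangle$. The range of $H_k$ contains the constants, so $a-H_ka=y-H_ky$.

On $\Omega_i$, let $\hat\theta\in V_{d_k}$ be the least squares fit to $(y_l)_{l\ne i}$. The leave-one-out identity and the definition of $\Omega_i$ give

$$(y-H_ky)_i=\{1-(H_k)_{ii}\}(y_i-\langle\hat\theta,Z_i\rangle),\qquad\|\hat\theta\|_Z^2\le\frac2{N-1}\sum_{l\ne i}y_l^2 .$$

Both $\hat\theta$ and $\Omega_i$ are independent of $Z_i$. By (A.1) and Jensen's inequality,

$$\mathsf E[\mathbb I_{\Omega_i}(y-H_ky)_i^4]\le8\,\mathsf Ey_i^4+64\kappa\,\mathsf E[\mathbb I_{\Omega_i}\|\hat\theta\|_Z^4]\le C\,\mathsf Ey_1^4\le Cr_k^4.\qquad∎$$
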